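# On the cost of splitting a geodesically convex matrix function into Euclidean convex parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euclidean majorization-minimization applies to a geodesically convex (g-convex) function $\phi$ of $d\times d$ positive definite matrices once we know a convex $h$ that makes $\phi+h$ convex. Weber and Sra asked whether such a difference of convex (DC) representation can always be computed efficiently. We consider deterministic algorithms that query a black-box, possibly nonsmooth $\phi$ and then return an $h$ valid on the Riemannian ball of radius $r$. For fixed $d\ge2$ and $K\ge1$, we prove that $e^{\Omega(r)}$ queries are necessary if the size of $h$ must be controlled by $\phi$ on the ball of radius $Kr$. For fixed $d\ge3$ this threshold is exact: $e^{o(r)}$ queries suffice whenever $K\to\infty$. Moreover, for $d\ge3$, $4d^2$ queries at radius $\mathrm{poly}(d)\,r^2$ suffice, which gives a global DC representation computable in polynomial time from values of $\phi$. The lower bound rests on a maximum principle for approximately g-convex functions.

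## 1 Introduction

Let $\phi$ be a g-convex function on the manifold $\mathbb P_d$ of real positive definite matrices. We are interested in the cost of finding Euclidean convex functions $f$ and $h$ such that

$$\phi(X)=f(X)-h(X).\tag{1.1}$$

Weber and Sra (2022) analyze the convex-concave procedure (CCCP) for objectives that come with such a representation. Their $O(1/k)$ bound is proportional to the gradient Lipschitz constant $L$ of $h$. In their examples, such as Tyler's estimator and Brascamp–Lieb constants, the representation can be read off from a formula. They close by asking whether one can be computed efficiently for every g-convex function. A positive answer would remove the structural hypothesis from their theory.

Two resources matter here. One is the number of queries to $\phi$. The other is the size of $h$, since a large $h$ weakens the guarantee for CCCP. If (1.1) is needed on a ball of radius $r$, one would like to bound $h$ in terms of $\phi$ on a ball of comparable radius $R$. We call $R$ the *reach* of the algorithm (Definition 2.1). We determine which reaches allow a subexponential number of queries.

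### 1.1 Main contributions

Our lower bounds concern deterministic algorithms that accept every finite g-convex function and finish querying before they return $h$.

1. **Proportional reach is exponentially expensive.** For fixed $d\ge2$ and $K\ge1$, reach $Kr$ requires $e^{\Omega(r)}$ queries (Theorem 3.5). For $K<\sqrt2$ the bound is also exponential in $d$. For $d=2$ an exponential bound holds at every reach (Theorem 3.11).

2. **Every faster-growing reach is subexponential when $d\ge3$.** For integers $1\le m\le r$, Algorithm 1 uses at most $2^{m+1}d^2$ function values and has reach $O(d^7r^2/m)$. Hence, for fixed $d\ge3$, $e^{o(r)}$ queries suffice if and only if $R/r\to\infty$. The case $m=1$ answers the question of Weber and Sra affirmatively on $\mathbb P_d$, $d\ge3$ (Theorem 3.4).

3. **Convex hulls have short approximate descriptions at large scales.** For a finite set in a ball of radius $R\ge1$ and $1\le n\le R^{2/3}$, $n$ rounds of taking midpoints approximate its g-convex hull to within $80d^3R/\sqrt n$ (Lemma 3.8). The relative error does not depend on $R$, although the rescaled curvature is unbounded. This is the main step in the lower bound.

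### 1.2 Related work

**DC representations.** Existence is classical. G-convex functions are semiconvex in charts (Bangert, 1979), and local DC representations can be patched together (Hartman, 1959). These arguments do not compute the local constants. Lemma 3.3 is an explicit form of the first one. Ahmadi and Hall (2018) study the computational problem for polynomials, and Cheng, Dixit and Weber (2024) certify g-convexity of symbolic expressions. We know of no earlier query bounds for (1.1).

**Oracle lower bounds.** The exponential growth of hyperbolic balls was used against minimization algorithms by Hamilton and Moitra (2021) and by Criscitiello and Boumal (2022). See Criscitiello (2026) for recent tight bounds. We borrow the packing idea. Our difficulty is that $\mathbb P_d$ contains flats, so hyperbolic geometry does not control its convex hulls.

**Convex hulls.** Hulls are well understood in pinched negative curvature (Anderson, 1983). In hyperbolic space their volume is at most linear in the number of points (Benjamini and Eldan, 2012). In higher rank, convex sets are rigid (Kleiner and Leeb, 2006), and our algorithm exploits a quantitative form of this phenomenon. On $\mathbb P_d$, Fletcher et al. (2009) approximate the larger horoball hull. Goodwin (2026) answered a question of Gromov with three points in a Hadamard space whose hull is not totally bounded; see also Lytchak (2026). So Lemma 3.8 cannot follow from nonpositive curvature alone.

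**Techniques.** In Euclidean space, our maximum principle follows from the stability theorem of Hyers and Ulam (1952). Our proof uses the Finsler distances familiar from Kapovich and Leeb (2015). Appendix A combines von Staudt's projective arithmetic with the convex geometry of weighted flags, as used by Hirai (2024).

## 2 Background and Notation

### 2.1 Geometry of positive definite matrices

Throughout, $d\ge2$. The Riemannian distance is $\delta(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. We write

$$|X|=\delta(I,X),\qquad \mathcal B_r=\{X:|X|\le r\},\qquad \bar X=X/(\det X)^{1/d}.$$

The geodesic midpoint of $X$ and $Y$ is $X\#Y$. The smallest closed g-convex set containing $S$ is $\operatorname{hull}(S)$. The orthogonal projector onto a subspace $V$ is $P_V$, and $P_v=P_{\mathbb Rv}$.

We use the following standard facts (Bhatia, 1997, 2007; Bridson and Haefliger, 1999).

**(G1)** $\mathbb P_d$ is a Hadamard manifold with sectional curvature in $[-\frac12,0]$. Congruences and inversion are isometries. The distance $\delta$ is jointly g-convex, the distance to a closed g-convex set is g-convex, and

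$$|X\#Y|^2\le\tfrac12|X|^2+\tfrac12|Y|^2-\tfrac14\delta(X,Y)^2.$$

By Hessian comparison, $2|\cdot|^2-\delta(Y,\cdot)^2$ is g-convex on the unit ball around any $Y$.

**(G2)** For invertible $g$, the map $\alpha\mapsto g\,e^{\operatorname{diag}\alpha}g^\top$ sends lines to geodesics. The map $X\mapsto\bar X$ is 1-Lipschitz and sends geodesics to geodesics. The matrices of determinant one in $\mathbb P_2$ form a hyperbolic plane of curvature $-\frac12$.

**(G3)** Let $a(Z,Y)\in\mathbb R^d$ list the logarithms of the eigenvalues of $Z^{-1}Y$ in nonincreasing order. Then $\|a(Z,Y)\|_2=\delta(Z,Y)$, and $a$ is 1-Lipschitz in each argument. The partial sums $\sigma_k=a_1+\dots+a_k$ are g-convex in each argument, and $\sigma_d(Z,Y)=\log\det Y-\log\det Z$. Hence, for nonincreasing $\xi\in\mathbb R^d$, the function

$$\langle\xi,a\rangle=\sum_{k<d}(\xi_k-\xi_{k+1})\sigma_k+\xi_d\sigma_d\tag{2.1}$$

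is g-convex in each argument.

**(G4)** Finite g-convex functions on $\mathbb P_d$ are continuous (see Brunel and Pansu, 2025).

### 2.2 Splitting algorithms

The word "convex" without a prefix is Euclidean. A function is convex on $\mathcal B_r$ if it is convex along every straight segment contained in $\mathcal B_r$.

**Definition 2.1.** A *splitting algorithm* for radius $r$ is a deterministic procedure with oracle access to an arbitrary g-convex $\phi:\mathbb P_d\to\mathbb R$. It makes adaptive queries. It then returns a convex $h:\mathbb P_d\to\mathbb R$, depending only on the answers, such that $\phi+h$ is convex on $\mathcal B_r$.

The algorithm has *reach* $R\ge r$ if $\sup_{\mathcal B_r}|h|$ is bounded uniformly over all inputs that vanish on $\mathcal B_R$. We write $\mathsf Q_d(r,R)$ for the least worst-case number of queries at reach $R$. The value $R=\infty$ imposes no restriction.

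In the lower bounds, a query may reveal the whole germ of $\phi$ at a point. The upper bounds use only values.

**Remark 2.2.** The condition on reach is weak. It holds if all queries lie in the interior of $\mathcal B_R$. It also holds, wherever the queries lie, if $h$ is bounded by any function of $d$, $r$ and $\sup_{\mathcal B_R}|\phi|$. After subtracting an affine function from $h$, the same is true if only the smoothness constant $L$ is so bounded.

## 3 Query complexity of DC representations

### 3.1 Algorithm

Let $d\ge3$ and $b\ge2$. For $i\ne j$, let $k(i,j)$ be the least index outside $\{i,j\}$. Let $\mathcal G_b$ consist of the matrices

$$\pm I,\qquad \pm P_{e_i},\qquad -P_{e_i-e_j},\qquad P_{(b-1)e_i+te_j+be_{k(i,j)}},$$

where $i\ne j$ and $t$ is an integer with $|t|<b$. There are fewer than $2bd^2$ of them.

> **Algorithm 1** (DC representation on a ball)
>
> 1. **Input:** integers $d\ge3$ and $1\le m\le r$.
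> 2. Set $b=2^m$ and $T=\lceil8\cdot10^5d^6r^2/m\rceil\log2$.
> 3. Evaluate $\phi$ at $I$ and at $e^{TH}$ for all $H\in\mathcal G_b$. Let $M$ be the largest value.
> 4. **Output:** $h=-G\log\det$, where $G=2(M-\phi(I))$.

**Theorem 3.1.** *For integers $d\ge3$ and $1\le m\le r$, Algorithm 1 is a splitting algorithm, and*

$$\mathsf Q_d\big(r,\,10^6d^7r^2/m\big)\le2^{m+1}d^2.$$

The proof needs two lemmas. The first is proved in Appendix A.

**Lemma 3.2.** *Let $d\ge3$ and $1\le m\le r$ be integers, let $b=2^m$, and let $T\ge10^5d^6r^2/m$. Then $\operatorname{hull}\{e^{TH}:H\in\mathcal G_b\}$ contains $\mathcal B_r$.*

**Lemma 3.3.** *Let $\phi$ be g-convex with $\phi\le M$ on $\mathcal B_{r+1}$, and let $G\ge2(M-\phi(I))$. If $X\in\mathcal B_r$, $X\pm V\in\mathbb P_d$ and $A=X^{-1/2}VX^{-1/2}$, then*

$$\phi(X+V)+\phi(X-V)-2\phi(X)\ge G\log\det(I-A^2).\tag{3.1}$$

*Proof.* Since $I=X\#X^{-1}$, we have $\phi(X)\ge2\phi(I)-M$. Given $Y\ne X$, prolong the geodesic from $Y$ to $X$ by unit length. The added piece stays in $\mathcal B_{r+1}$, so $\phi$ increases along it by at most $G$. Convexity along the geodesic gives $\phi(Y)\ge\phi(X)-G\delta(X,Y)$.

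Take $Y=(X+V)\#(X-V)=X^{1/2}(I-A^2)^{1/2}X^{1/2}$. Then $2\phi(Y)\le\phi(X+V)+\phi(X-V)$, and

$$2\delta(X,Y)=\|\log(I-A^2)\|_F\le-\log\det(I-A^2).\qquad\square$$

*Proof of Theorem 3.1.* Lemma 3.2 with radius $2r$, together with (G4), gives $\phi\le M$ on $\mathcal B_{2r}$. The right side of (3.1) is the second difference of $G\log\det$. So $\phi+h$ is midpoint convex on $\mathcal B_r$, and hence convex there.

All queries lie within distance $\sqrt d\,T\le10^6d^7r^2/m$ of $I$. An input that vanishes on that ball produces $h=0$. $\square$

The outputs for different radii combine into a single representation.

**Theorem 3.4.** *Let $d\ge3$ and let $\phi:\mathbb P_d\to\mathbb R$ be g-convex. Fix a deterministic oracle that returns an integer within 1 of $\phi$ at each rational matrix. There is a convex $h$ with locally Lipschitz gradient such that $\phi+h$ is convex on all of $\mathbb P_d$. For rational $X$, the value $h(X)$ is computable in time polynomial in the bit sizes of $X$ and of the oracle's answers.*

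*Proof.* For $j\ge0$, run Algorithm 1 with $m=1$ and $r=d(j+2)$. Add 4 to its constant to cover the oracle error, and call the result $G_j$. Define

$$\kappa(X)=\operatorname{tr}X+\operatorname{tr}X^{-1},\qquad h(X)=\sum_{j\ge0}G_j\big(\kappa(X)-2^j\big)_+^2.$$

The sum is locally finite. Each term is convex with locally Lipschitz gradient.

Fix $X$ and choose $j$ with $2^{j+1}\le\kappa(X)\le2^{j+2}$. Then $|X|\le d(j+2)$. With $A$ as in Lemma 3.3,

$$D^2\kappa(X)[V,V]=2\operatorname{tr}(X^{-1}A^2)\ge2\operatorname{tr}(A^2)/\kappa(X).$$

So the $j$th term has second derivative at least $2G_j\operatorname{tr}(A^2)$ in direction $V$. By (3.1), the lower symmetric second derivative of $\phi$ is at least $-G_j\operatorname{tr}(A^2)$. The continuous function $\phi+h$ thus has nonnegative lower symmetric second derivative along every line, and is convex.

Only $O(\log\kappa(X))$ terms are nonzero at $X$. Since $e^{\pm TP}=I+(e^{\pm T}-1)P$ for a projector $P$, the queries that define $G_j$ are rational with $\mathrm{poly}(d,j)$ bits. $\square$

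### 3.2 Lower bound

Algorithm 1 looks far outside the ball on which its output is used. Our main result shows that every algorithm with few queries must depend on such distant values.

**Theorem 3.5.** *For $d\ge2$, $K\ge1$ and $r\ge1$,*

$$\mathsf Q_d(r,Kr)\ge e^{cr}-2,\qquad\text{where }c=c(d,K)=2^{-(700d^3K)^2}.$$

*Consequently, for fixed $d\ge3$ and any $R(r)\ge r$, as $r\to\infty$ through the integers,*

$$\mathsf Q_d(r,R(r))=e^{o(r)}\quad\Longleftrightarrow\quad R(r)/r\to\infty.$$

We will show that the hull of the normalized queries must nearly cover a slice of $\mathcal B_r$, and that the hull of a small set cannot do so. The second step uses the following principle.

**Theorem 3.6 (Approximate maximum principle).** *Let $R\ge1$, let $S\subset\mathcal B_R$ be nonempty and compact, and let $C=\operatorname{hull}(S)$. Suppose that $\chi:C\to\mathbb R$ is 1-Lipschitz and that, for some $\varepsilon\ge0$,*

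$$\chi(X\#Y)\le\tfrac12\chi(X)+\tfrac12\chi(Y)+\varepsilon\qquad(X,Y\in C).$$

*Then*

$$\max_C\chi\le\max_S\chi+8d^2\big((\varepsilon+2)R^2\big)^{1/3}.$$

Applying the hypothesis repeatedly would lose $\varepsilon$ in each of unboundedly many rounds. Instead we replace $\chi$ by an envelope whose failure of convexity is exponentially small. The gain comes from spectral gaps, across which $\sigma_k$ nearly separates its two variables.

**Lemma 3.7.** *Let $s\ge2$ and $\gamma=5\sqrt d\,s$. Suppose $a_k(Z_*,Y_0)-a_{k+1}(Z_*,Y_0)\ge\gamma$. Then there are functions $p,p'$ such that*

$$|\sigma_k(Z,Y)-p(Y)-p'(Z)|\le4e^{-2s}$$

*whenever $\delta(Y,Y_0)\le1$ and $\delta(Z,Z_*)\le s$.*

*Proof.* After a congruence, $Y_0=I$. Put $W=Z_*^{1/2}Z^{-1}Z_*^{1/2}$, so that $|W|\le s$. In terms of exterior powers and the operator norm,

$$\sigma_k(Z,Y)=2\log\|AMB\|,\qquad A=\wedge^kY^{1/2},\quad M=\wedge^kZ_*^{-1/2},\quad B=\wedge^kW^{1/2}.$$

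The gap gives $M=\|M\|(ww^\top+E)$ with $w$ a unit vector and $\|E\|\le e^{-\gamma/2}$.

The condition number of $B$ is at most $\exp(\frac12\sum_i|\log\lambda_i(W)|)\le e^{\sqrt d\,s/2}$. Likewise, that of $A$ is at most $e^{\sqrt d/2}$. Therefore

$$\|AMB\|=\|M\|\,\|Aw\|\,\|Bw\|\,(1+\theta),\qquad|\theta|\le e^{(\sqrt d(s+1)-\gamma)/2}\le e^{-2s}.$$

Take $p(Y)=2\log\|Aw\|$ and $p'(Z)=2\log(\|M\|\|Bw\|)$. $\square$

*Proof of Theorem 3.6.* Set

$$s=\big(4(\varepsilon+2)R^2\big)^{1/3},\qquad\eta=s/R^2,\qquad\gamma=5\sqrt d\,s,\qquad\rho=\big(\tfrac{d-1}2,\tfrac{d-3}2,\dots,\tfrac{1-d}2\big).$$

Then $s\ge2$, $\eta\ge8/s^2$ and $\gamma\|\rho\|_2\le\frac32d^2s$. Let $\Xi$ be the compact convex set of nonincreasing vectors $\xi$ with $\|\xi\|_2\le1$. For $Y,Z\in C$ define

$$\Phi(\xi,Z,Y)=\langle\xi,a(Z,Y)-\gamma\rho\rangle+\chi(Z)+\eta|Z|^2,\qquad u(Y)=\max_{\xi\in\Xi}\min_{Z\in C}\Phi(\xi,Z,Y).$$

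The set $C\subset\mathcal B_R$ is compact, so $u$ is continuous.

*Step 1: near-minimizers are close together.* Fix $\xi$ and $Y$. Suppose the values of $\Phi(\xi,\cdot,Y)$ at $Z$ and $Z'$ are both within 2 of its minimum $\mu$. By (G1), (G3) and the hypothesis,

$$\mu\le\Phi(\xi,Z\#Z',Y)\le\mu+2+\varepsilon-\tfrac\eta4\delta(Z,Z')^2.$$

Hence $\delta(Z,Z')\le s$.

*Step 2: an optimality condition.* Let $\xi$ attain the maximum defining $u(Y)$. We claim that for every $\zeta\in\Xi$, some minimizer $Z$ of $\Phi(\xi,\cdot,Y)$ satisfies

$$\Phi(\zeta,Z,Y)\le\Phi(\xi,Z,Y)=u(Y).\tag{3.2}$$

For $0<t<1$, let $\xi_t=(1-t)\xi+t\zeta$ and let $Z_t$ minimize $\Phi(\xi_t,\cdot,Y)$. Then

$$\Phi(\xi_t,Z_t,Y)\le u(Y)\le\Phi(\xi,Z_t,Y).$$

Since $\Phi$ is affine in its first argument, $\Phi(\zeta,Z_t,Y)\le\Phi(\xi,Z_t,Y)$. Any limit point of $Z_t$ as $t\to0$ proves the claim.

*Step 3: $u$ is close to $\chi$.* We show that

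$$\chi(Y)-2s-\gamma\|\rho\|_2\le u(Y)\le\chi(Y)+s+\gamma\|\rho\|_2.\tag{3.3}$$

For the upper bound, take $Z=Y$.

For the lower bound, let $\xi$ be optimal at $Y$ and let $Z_0$ minimize $\Phi(\xi,\cdot,Y)$. Choose $\zeta\in\Xi$ with $\langle\zeta,a(Z_0,Y)\rangle=\delta(Z_0,Y)$. The point $Z$ from (3.2) is within $s$ of $Z_0$ by Step 1. Thus

$$u(Y)\ge\langle\zeta,a(Z,Y)\rangle+\chi(Z)-\gamma\|\rho\|_2\ge\delta(Z_0,Y)+\chi(Z_0)-2s-\gamma\|\rho\|_2.$$

Finally, $\delta(Z_0,Y)+\chi(Z_0)\ge\chi(Y)$.

*Step 4: $u$ has an almost exact g-convex support.* Fix $Y_0\in C$, an optimal $\xi$ at $Y_0$, and a minimizer $Z_0$ of $\Phi(\xi,\cdot,Y_0)$. Write $\ell(Z,Y)=\langle\xi,a(Z,Y)\rangle$.

Suppose $\xi_k>\xi_{k+1}$. Replacing these two coordinates by their average gives a vector $\zeta\in\Xi$. Since $\rho_k-\rho_{k+1}=1$, (3.2) provides a minimizer $Z_k$ with

$$a_k(Z_k,Y_0)-a_{k+1}(Z_k,Y_0)\ge\gamma.$$

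Now let $Y\in C$ satisfy $\delta(Y,Y_0)\le1$, and let $Z$ minimize $\Phi(\xi,\cdot,Y)$. Since $\Phi$ is 1-Lipschitz in its last argument, $\Phi(\xi,Z,Y_0)\le u(Y_0)+2$. By Step 1, both $Z$ and $Z_0$ lie within $s$ of every $Z_k$.

So Lemma 3.7 applies to each $\sigma_k$, $k<d$, that has a nonzero coefficient in (2.1). These coefficients sum to $\xi_1-\xi_d\le2$, and $\sigma_d$ separates exactly. Hence

$$\big|\ell(Z,Y)-\ell(Z,Y_0)-\ell(Z_0,Y)+\ell(Z_0,Y_0)\big|\le32e^{-2s}.$$

We also have $u(Y)\ge\Phi(\xi,Z,Y)$ and $\Phi(\xi,Z,Y_0)\ge u(Y_0)$. It follows that

$$u(Y)\ge u(Y_0)+\ell(Z_0,Y)-\ell(Z_0,Y_0)-32e^{-2s}.\tag{3.4}$$

*Step 5: cutting off a cap.* Let $Y_0$ maximize $u+2\eta|\cdot|^2$ on $C$, and let $B$ be the closed unit ball around $Y_0$. We claim that $B$ meets $S$. With $\ell$ and $Z_0$ from Step 4, the function

$$F(Y)=\ell(Z_0,Y)+\eta\big(2|Y|^2-\delta(Y_0,Y)^2\big)$$

is g-convex on $B$. Put $\tau=\eta-32e^{-2s}$, which is positive because $\eta\ge8/s^2$ and $e^s>2s$. By (3.4) and the choice of $Y_0$,

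$$F\le F(Y_0)-\tau\quad\text{on }C\cap\partial B.$$

So $U=\{Y\in C\cap B:F(Y)>F(Y_0)-\tau\}$ is relatively open in $C$ and contains $Y_0$.

Consider a geodesic segment with ends in $C\setminus U$. Its intersection with $B$, if nonempty, is a subsegment. Each end of the subsegment lies on $\partial B$ or is an end of the original segment, so $F\le F(Y_0)-\tau$ there. By g-convexity of $F$, the segment avoids $U$.

Thus $C\setminus U$ is a closed g-convex proper subset of $C$. It cannot contain $S$, which proves the claim.

*Conclusion.* The claim gives $\chi(Y_0)\le\max_S\chi+1$. Every $Y\in C$ has $u(Y)\le u(Y_0)+2s$. Using (3.3) twice,

$$\chi(Y)\le\max_S\chi+1+5s+3d^2s\le\max_S\chi+5d^2s.$$

The theorem follows because $5\cdot4^{1/3}<8$. $\square$

We now apply the principle to iterated midpoints. Put $S_0=S$ and $S_{j+1}=\{X\#Y:X,Y\in S_j\}$. These sets increase, and $|S_n|\le|S|^{2^n}$.

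**Lemma 3.8.** *Let $R\ge1$ and let $S\subset\mathcal B_R$ be finite and nonempty. For $1\le n\le R^{2/3}$, every point of $\operatorname{hull}(S)$ is within $80d^3R/\sqrt n$ of $S_n$.*

*Proof.* Let $\Delta_n$ be the maximum of $\delta(\cdot,S_n)$ on the hull. Joint g-convexity of $\delta$ gives

$$\delta(X\#Y,S_{j+1})\le\tfrac12\delta(X,S_j)+\tfrac12\delta(Y,S_j).$$

Hence $\chi=\frac1n\sum_{j=n+1}^{2n}\delta(\cdot,S_j)$ satisfies the hypothesis of Theorem 3.6 with $\varepsilon=\Delta_n/n$. It vanishes on $S$ and is at least $\delta(\cdot,S_{2n})$. Therefore

$$\Delta_{2n}^3\le512\,d^6(\Delta_n/n+2)R^2.$$

Let $A=54d^3$, so that $\Delta_1\le2R\le AR$. If $\Delta_n\le AR/\sqrt n$ and $n\le R^{2/3}$, then $2\le AR/n^{3/2}$, and

$$\Delta_{2n}^3\le1024\,d^6AR^3/n^{3/2}\le\big(AR/\sqrt{2n}\big)^3.$$

This proves the bound with constant 54 for powers of two. For other $n$, use monotonicity and $54\sqrt2<80$. $\square$

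**Lemma 3.9.** *Let $K,r\ge1$ and let $S\subset\mathcal B_{2Kr}$ be finite and nonempty. Suppose every matrix of determinant one in $\mathcal B_r$ is within 2 of $\operatorname{hull}(S)$. Then $|S|\ge e^{c(d,K)r}-1$.*

*Proof.* Let $n=\lceil(640d^3K)^2\rceil$, so that $c(d,K)\le2^{-n}/3$. If $r<n^{3/2}$, then $e^{c(d,K)r}<2$ and there is nothing to prove. Otherwise Lemma 3.8 applies. It places every matrix of determinant one in $\mathcal B_r$ within $r/4+2\le r/2$ of $S_n$.

Embed the hyperbolic plane of (G2) in the leading $2\times2$ block. Take $N=\lfloor e^{r/3}\rfloor+1$ equally spaced points on its circle of radius $r$ around $I$. Their least pairwise distance $D$ satisfies

$$\sinh\frac D{2\sqrt2}=\sinh\frac r{\sqrt2}\,\sin\frac\pi N\ge e^{-r/3}\sinh\frac r{\sqrt2}>\sinh\frac r{2\sqrt2}.$$

So $D>r$, and no point of $S_n$ is within $r/2$ of two of them. Hence $|S|^{2^n}\ge N>e^{r/3}$. $\square$

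It remains to connect hulls to Euclidean convexity. Call $\psi$ *scale invariant* if $\psi(tX)=\psi(X)$ for all $t>0$.

**Lemma 3.10.** *A continuous scale invariant function on $\mathbb P_d$ that is convex on $\mathcal B_r$ is constant on $\mathcal B_r$.*

*Proof.* Let $X$ be an interior point at which the function has a gradient $W$. Scale invariance gives $\langle W,X\rangle=0$, and the gradient at $tX$ is $W/t$. For $t$ near 1, the tangent plane at $tX$ therefore also supports the graph near $X$ and touches it at $X$. So $W/t=W$, that is, $W=0$. A locally Lipschitz function whose gradient vanishes almost everywhere on a connected open set is constant. $\square$

*Proof of Theorem 3.5.* Take an algorithm with $q$ queries and reach $R=Kr$. For $\Lambda>0$, run it on

$$\phi_\Lambda(X)=\Lambda(R+1)(|X|-R)_+,$$

and let $h_\Lambda$ be its output. These inputs vanish on $\mathcal B_R$, so the $h_\Lambda$ are uniformly bounded on $\mathcal B_r$.

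Let $S^\Lambda$ consist of $I$ and the matrices $\bar X$ for all queries $X$ with $|X|\le R+1$. Then $S^\Lambda\subset\mathcal B_{2Kr}$ and $|S^\Lambda|\le q+1$. Define

$$\psi_\Lambda(X)=\big(\delta(\bar X,\operatorname{hull}(S^\Lambda))-1\big)_+.$$

This function is g-convex, 1-Lipschitz and scale invariant, and it vanishes at $I$. It also vanishes near each query in $\mathcal B_{R+1}$. Outside that ball, $\Lambda\psi_\Lambda(X)\le\Lambda|X|\le\phi_\Lambda(X)$.

So the g-convex input $\max(\phi_\Lambda,\Lambda\psi_\Lambda)$ agrees with $\phi_\Lambda$ near every query and produces the same output. On $\mathcal B_r$ it equals $\Lambda\psi_\Lambda$. Hence $\psi_\Lambda+h_\Lambda/\Lambda$ is convex on $\mathcal B_r$.

Suppose $q<e^{cr}-2$. By Lemma 3.9, $\max_{\mathcal B_r}\psi_\Lambda\ge1$ for every $\Lambda$. By the Arzelà–Ascoli theorem, $\psi_\Lambda$ converges locally uniformly along some sequence $\Lambda\to\infty$. The limit is scale invariant and convex on $\mathcal B_r$. It vanishes at $I$ and reaches 1 on $\mathcal B_r$, contradicting Lemma 3.10.

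For the equivalence, note that $\mathsf Q_d(r,R)$ is nonincreasing in $R$. If $R(r)/r$ is bounded along a subsequence, the bound just proved is exponential along it. If $R(r)/r\to\infty$, apply Theorem 3.1 with $m=\max(1,\lceil10^6d^7r^2/R(r)\rceil)=o(r)$. $\square$

### 3.3 Two regimes with explicit exponents

The constant $c(d,K)$ is very small. In two cases, direct arguments give much better exponents.

**Theorem 3.11.** *Let $r>0$.*

1. *For $d=2$, $\mathsf Q_2(r,\infty)\ge e^{r/\sqrt2}$.*
2. *For $d\ge2$ and $r\le R<\sqrt2\,r$, $\mathsf Q_d(r,R)\ge\exp\big((d-1)(r-R/\sqrt2)\big)$.*

The proof is in Appendix B. Part 1 shows that Theorem 3.1 needs the hypothesis $d\ge3$.

## 4 Applications

### 4.1 CCCP without a given representation

Let $d\ge3$ and let $\phi:\mathbb P_d\to\mathbb R$ be g-convex, possibly nondifferentiable. Assume that $\Omega=\{\phi\le\phi(X_0)\}$ has finite Riemannian diameter $D$. With $h$ from Theorem 3.4, each CCCP step

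$$X_{k+1}\in\arg\min_X\ \phi(X)+h(X)-\langle\nabla h(X_k),X\rangle$$

is a Euclidean convex problem. Since $\Omega$ is compact, there is a finite $L$ with

$$h(Y)-h(X)-\langle\nabla h(X),Y-X\rangle\le\tfrac L2\delta(X,Y)^2\qquad(X,Y\in\Omega).$$

The argument of Mairal (2015) and Weber and Sra (2022) now applies. Write $E_k=\phi(X_k)-\min\phi$. Comparing $X_{k+1}$ with points on the geodesic from $X_k$ to a minimizer gives $E_{k+1}\le(1-t)E_k+\frac12LD^2t^2$ for $t\in[0,1]$. The choice $t=2/(k+2)$ yields

$$E_k\le\frac{2LD^2}{k+2}\qquad(k\ge1).$$

So the DC hypothesis can be dropped, but $L$ may depend on values of $\phi$ far from $\Omega$. Theorem 3.5 shows that, for splitting algorithms, confining this dependence to a proportional neighborhood costs exponentially many queries.

### 4.2 Nearly convex sets

Let $R\ge1$ and let $S\subset\mathcal B_R$ be nonempty and compact. Suppose the midpoint of any two points of $S$ is within $\varepsilon$ of $S$. Theorem 3.6 with $\chi=\delta(\cdot,S)$ shows that all of $\operatorname{hull}(S)$ lies within $8d^2((\varepsilon+2)R^2)^{1/3}$ of $S$. For fixed $d$, a midpoint defect of $o(R)$ therefore implies that taking the hull adds only an $o(R)$-neighborhood.

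## 5 Conclusion

On $\mathbb P_d$ with $d\ge3$, every g-convex function that can be evaluated in polynomial time has a DC representation that can be evaluated in polynomial time. For deterministic splitting algorithms in fixed dimension $d\ge3$, a subexponential number of queries is possible exactly when the reach is superlinear.

We have not determined the least reach that allows $\mathrm{poly}(r)$ queries. For fixed $d\ge3$, our bounds place it between $\Omega(r\sqrt{\log r})$ and $O(r^2/\log r)$. The lower bounds use nonsmooth inputs. They do not cover randomized algorithms, or representations in which each evaluation of $h$ makes fresh queries to $\phi$.

## A Proof of Lemma 3.2

Let $C=\operatorname{hull}\{e^{TH}:H\in\mathcal G_b\}$. It contains $e^{tI}$ for $|t|\le T$, and in particular $I$.

### A.1 Weighted flags

Let $g$ be invertible with columns $g_i$, and let $\alpha\in\mathbb R^d$. Define $[g,\alpha]$ as the symmetric matrix whose eigenspaces with eigenvalue at least $x$ span $\operatorname{span}\{g_i:\alpha_i\ge x\}$, for every real $x$.

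This operation commutes with positive scaling of $\alpha$. Adding a constant to all weights adds that multiple of $I$. Weights in $\{0,1\}$ give the projector onto the span of the columns of weight 1.

Call $g$ *tame* if $\|g\|_F,\|g^{-1}\|_F\le3d$. For tame $g$ and every $\alpha$,

$$\delta\big(e^{[g,\alpha]},\,g\,e^{\operatorname{diag}\alpha}g^\top\big)\le3d.\tag{A.1}$$

To see this, order the columns so that $\alpha$ is nonincreasing. Factor $g=OU$ with $O$ orthogonal and $U$ upper triangular, so that $[g,\alpha]=O\operatorname{diag}(\alpha)O^\top$. The distance in (A.1) equals $|VV^\top|$, where $V=e^{-\operatorname{diag}\alpha/2}Ue^{\operatorname{diag}\alpha/2}$. The entries of $V^{\pm1}$ are no larger in modulus than those of $U^{\pm1}$. So $\|V^{\pm1}\|\le3d$, and $|VV^\top|\le2\sqrt d\log(3d)\le3d$.

Say that a symmetric matrix $H$ *has cost* $N\in\{1,2,\dots\}$ if

$$\delta(e^{TH/N},C)\le6d(N-1).$$

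Every element of $\mathcal G_b$ has cost 1.

**Sum rule.** *If $g$ is tame and two or more matrices $[g,\alpha^{(i)}]$ have costs $N_i$, then $[g,\sum_i\alpha^{(i)}]$ has cost $N=\sum_iN_i$.*

Indeed, $\alpha\mapsto\delta(g\,e^{\operatorname{diag}\alpha}g^\top,C)$ is convex by (G1) and (G2). By (A.1), it is at most $6d(N-2)+3d$ at each point $T\alpha^{(i)}/N_i$. Average these points with weights $N_i/N$ and apply (A.1) again.

### A.2 Appending a digit

Fix $i\ne j$ and $k=k(i,j)$. Write vectors in the coordinates $(e_i,e_j,e_k)$. For $|x|\le1$ and an integer $|t|<b$, put $x'=(x+t)/b\in[-1,1]$ and

$$v=(1,x,0),\qquad z=\big(\tfrac{b-1}b,\tfrac tb,1\big),\qquad v'=\tfrac1bv+z=(1,x',1),\qquad v''=(1,x',0).$$

Starting from $P_v$, apply the sum rule four times. Each basis is completed by the remaining standard vectors, with weight zero.

| Basis | Current weights | Generator added | Its weights | Result |
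|---|---|---|---|---|
| $(v,z,e_j)$ | $(1,0,0)$ | $P_z$ | $(0,1,0)$ | $P_{\operatorname{span}(v,z)}$ |
| $(v',v,e_j)$ | $(1,1,0)$ | $-P_{e_i-e_k}$ | $(0,-1,0)$ | $P_{v'}$ |
| $(v',e_k,e_j)$ | $(1,0,0)$ | $P_{e_k}$ | $(0,1,0)$ | $P_{\operatorname{span}(v',e_k)}$ |
| $(v'',e_k,e_j)$ | $(1,1,0)$ | $-P_{e_k}$ | $(0,-1,0)$ | $P_{v''}$ |

Rows two and four use $-P_w=P_{w^\perp}-I$. Each $3\times3$ basis has entries of modulus at most 1 and determinant $\pm1$. Its inverse has entries of modulus at most 2, so its completion is tame.

Thus passing from $x$ to $x'$ adds 4 to the cost. Starting from $P_{e_i}$, we find that $P_{e_i+xe_j}$ has cost $4n+1$ for every multiple $x$ of $b^{-n}$ in $(-1,1)$.

### A.3 Covering the ball

Set $n=\lceil7dr/m\rceil\le8dr/m$ and $t=4dr$.

Let $w$ have $w_j=1$, with all other coordinates multiples of $b^{-n}$ in $(-1,1)$. The vectors $e_i-w_ie_j$, $i\ne j$, span $w^\perp$, and together with $e_j$ they form a tame basis. Apply the sum rule to their projectors and $-I$. It shows that $-P_w$ has cost $N=(d-1)(4n+1)+1\le5dn$.

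Since $tN\le T$ and $I\in C$, g-convexity gives

$$\delta(e^{-tP_w},C)\le\frac{tN}T\cdot6dN\le\frac{600\,d^4n^2r}T\le\frac r2.$$

Every nonzero $v$ can be scaled so that a coordinate of largest modulus equals 1. Hence some such $w$ has $\|P_v-P_w\|\le\sqrt d\,b^{-n}$. Then $e^{tP_w}\preceq(1+e^t\sqrt d\,b^{-n})e^{tP_v}$, and the same holds with $v$ and $w$ exchanged. It follows that

$$\delta(e^{-tP_v},e^{-tP_w})\le de^tb^{-n}\le de^{4dr}2^{-7dr}\le\tfrac12.$$

So $\delta(e^{-tP_v},C)\le r$ for every $v\ne0$.

Now let $\|H\|_F\le2r$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_i$. In

$$H=\lambda_1I+\sum_{i\ge2}(\lambda_1-\lambda_i)(-P_{v_i}),$$

the moduli of the coefficients sum to at most $t$. So $H$ is a convex combination of the commuting matrices $\pm tI$ and $-tP_{v_i}$. By (G2), $\delta(\cdot,C)\le r$ on $\mathcal B_{2r}$.

Suppose $X\in\mathcal B_r\setminus C$, and let $Y$ be its nearest point in $C$. Prolong the geodesic from $Y$ to $X$ by length $r$. By the obtuse angle criterion, $Y$ is still the nearest point of $C$ to the new endpoint. That endpoint lies in $\mathcal B_{2r}$ at distance more than $r$ from $C$, a contradiction. $\square$

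## B Proof of Theorem 3.11

### B.1 The case $d=2$

Run an algorithm with $q$ queries on $\phi=0$, and let $h$ be its output. Let $C$ be the hull of $I$ and the normalized queries. For any $t,\Lambda>0$, the input $\Lambda(\delta(\bar X,C)-t)_+$ vanishes near every query, so it produces the same $h$. Letting $\Lambda\to\infty$ and then $t\to0$ shows that $\delta(\bar X,C)$ is convex on $\mathcal B_r$. By Lemma 3.10 it vanishes there.

So $C$ contains a hyperbolic disc of radius $r$, whose area is $4\pi(\cosh(r/\sqrt2)-1)$. Since $I$ is an interior point, $C$ is a polygon with at most $q$ vertices. By Gauss–Bonnet, its area is at most $2\pi(q-2)$. Hence $q\ge2\cosh(r/\sqrt2)\ge e^{r/\sqrt2}$. $\square$

### B.2 Reach below $\sqrt2\,r$

Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $X$, and put $\psi_0(X)=\frac12\log(\lambda_1\lambda_2)$. This function is g-convex and is at most $\beta=R/\sqrt2$ on $\mathcal B_R$. For a unit vector $w$ and $0<\theta<\pi/4$, let

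$$J=\tan\theta\,P_w-\cot\theta\,(I-P_w).$$

Let $\mu_+(X)$ be the unique positive eigenvalue of $X^{1/2}JX^{1/2}$, and let $-\mu_-(X)$ be its least eigenvalue. Define $\psi_w=\max(\log\mu_+,\psi_0)$.

*The function $\psi_w$ is g-convex.* Since $\wedge^2J\succeq-I$, we have $\mu_+\mu_-\le\lambda_1\lambda_2$. So on the open set where $\log\mu_+>\psi_0$, we have $\mu_+>\mu_-$ and $\psi_w=\log\|X^{1/2}JX^{1/2}\|$. Along a geodesic $ge^{tA}g^\top$, this norm equals $\|e^{tA/2}g^\top Jg\,e^{tA/2}\|$, which is log-convex by the three-lines theorem. At every other point, $\psi_0$ supports $\psi_w$ from below. A continuous function on an interval with a local convex support at every point is convex.

*If a top unit eigenvector $v$ of $X$ makes an angle greater than $\theta$ with $\mathbb Rw$, then $\psi_w=\psi_0$ near $X$.* In this case $v^\top Jv<0$. The formula $\mu_+(X)=\max_z z^\top Jz/z^\top X^{-1}z$ shows that $\mu_+$ is monotone. Hence $\mu_+(X)\le\mu_+(X')$ for $X'=\lambda_2I+(\lambda_1-\lambda_2)P_v$. On $\operatorname{span}(v,w)$, the matrix $X'J$ has determinant $-\lambda_1\lambda_2$ and trace

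$$\lambda_2(\tan\theta-\cot\theta)+(\lambda_1-\lambda_2)v^\top Jv<0.$$

On the orthogonal complement it is negative definite. So $\mu_+(X)<\sqrt{\lambda_1\lambda_2}$, and this inequality persists near $X$.

Suppose an algorithm with reach $R$ makes $q<e^{(d-1)(r-\beta)}$ queries. Choose $r'\in(\beta,r)$ and $\theta<\pi/4$ with

$$\tan\theta>e^{\beta-r'}\qquad\text{and}\qquad q\tan^{d-1}\theta<1.$$

Run the algorithm on $\Lambda(\psi_0-\beta)_+$, and let $h_\Lambda$ be its output. Pick a top eigenvector of each query.

The unit vectors within angle $\theta$ of a given line occupy at most a fraction $\sin^{d-1}\theta$ of the sphere. This follows by substituting $\sin x=\sin\theta\sin y$ in $\int_0^\theta\sin^{d-2}x\,dx$. So some $w$ makes an angle greater than $\theta$ with all the chosen lines. The input $\Lambda(\psi_w-\beta)_+$ then also produces $h_\Lambda$.

For $t$ in an interval around 1 that does not depend on $\Lambda$ or $w$, the matrices $X_t=t\,e^{r'P_w}$ lie in $\mathcal B_r$ and satisfy $\psi_w(X_t)=\log t+\psi_w(X_1)>\beta$. Hence $\log t+h_\Lambda(X_t)/\Lambda$ is convex on that interval. The $h_\Lambda$ are uniformly bounded on $\mathcal B_r$, so letting $\Lambda\to\infty$ makes $\log t$ convex, a contradiction. $\square$

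## References

- A. A. Ahmadi and G. Hall. DC decomposition of nonconvex polynomials with algebraic techniques. *Math. Program.*, 2018.
- M. T. Anderson. The Dirichlet problem at infinity for manifolds of negative curvature. *J. Differential Geom.*, 1983.
- V. Bangert. Analytische Eigenschaften konvexer Funktionen auf Riemannschen Mannigfaltigkeiten. *J. Reine Angew. Math.*, 1979.
- I. Benjamini and R. Eldan. Convex hulls in the hyperbolic space. *Geom. Dedicata*, 2012.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.
- M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- V.-E. Brunel and P. Pansu. On the continuity of geodesically convex functions on Riemannian manifolds. arXiv:2512.05621, 2025.
- A. Cheng, V. Dixit and M. Weber. Disciplined geodesically convex programming. arXiv:2407.05261, 2024.
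- C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
- C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
- P. T. Fletcher, J. Moeller, J. M. Phillips and S. Venkatasubramanian. Computing hulls and centerpoints in positive definite space. arXiv:0912.1580, 2009.
- A. Goodwin. A finite set with noncompact closed convex hull in a Hadamard space. arXiv:2609.06455, 2026.
- L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
- P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.*, 1959.
- H. Hirai. Convex analysis on Hadamard spaces and scaling problems. *Found. Comput. Math.*, 2024.
- D. H. Hyers and S. M. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.*, 1952.
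- M. Kapovich and B. Leeb. Finsler bordifications of symmetric and certain locally symmetric spaces. arXiv:1505.03593, 2015.
- B. Kleiner and B. Leeb. Rigidity of invariant convex sets in symmetric spaces. *Invent. Math.*, 2006.
- A. Lytchak. Non-compact convex hulls in CAT(0) spaces revisited. arXiv:2609.12189, 2026.
- J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.
- M. Weber and S. Sra. On a class of geodesically convex optimization problems solved via Euclidean MM methods. arXiv:2206.11426, 2022.
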